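# Exponential Growth of the Pattern Rashomon Ratio under Label Noise, for Linear Classifiers on Data in General Position

Claude

*Autonomous unpublished manuscript*

## Abstract

The pattern Rashomon ratio is the fraction of a model class's prediction vectors whose training error is within $\theta$ of optimal. Experiments suggest that label noise raises this ratio. We prove a lower bound on the increase for linear classifiers under 0-1 loss. Take $n$ arbitrarily labeled points in general position in $\mathbb R^d$, and flip each label with probability $\rho\in(0,1/2)$. Suppose that $n\ge Cd$ and that the best expected noisy error is at most $1/2-\theta$. Then, with high probability, the noise multiplies the ratio by at least $e^{cd}/32$, where $c,C>0$ depend only on $\rho$ and $\theta$. For separable data under the same assumptions, we show that the smallest possible factor is $(1-2\rho)^{-\lceil d/2\rceil}$, up to $e^{O(d)}$. An example on the moment curve supplies the upper bounds. The main ingredient is a growth inequality between two sublevels of one hyperplane arrangement. Our constant $c$ is very small, and its optimal value at low noise remains open.

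## 1 Introduction

Many models can fit a dataset about equally well (Breiman, 2001). Semenova et al. (2023) argue that noise is one cause of this effect. In their experiments with linear classifiers, the number of near-optimal prediction patterns tends to rise as labels are flipped. Their theorem on the empirical Rashomon set under label noise concerns an upper bound on diversity, and they note that the link between noise and larger Rashomon measurements rests mostly on experiments.

We ask *how much growth noise is guaranteed to produce*. It is easy to see that, on average, noise acts like widening the tolerance from $\theta$ to $\theta/(1-2\rho)$. This shows that good patterns stay good, but not that many new ones appear. A dataset might place a huge cluster of patterns just inside the old threshold and comparatively few between the old threshold and the new one.

We show that this cannot happen in high dimension. Our results are for linear classifiers, 0-1 loss and data in general position. They assume that $n/d$ is large enough and that the best expected noisy error is at most $1/2-\theta$.

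1. For every fixed noise level and tolerance, and for every labeling, noise multiplies the pattern Rashomon ratio by a factor exponential in $d$, with high probability (Theorem 2).
2. For separable data, the factor is at least $\frac1{32}\big(\frac{\rho}{3(1-2\rho)}\big)^{\lceil d/2\rceil}$ with high probability (Theorem 6). This bound is informative at high noise. For the noise-averaged risk, the exponent $\lceil d/2\rceil$ appears at every noise level after averaging over a wide range of tolerances (Corollary 7).
3. There are separable datasets on which, as $n\to\infty$, the factor is at most $(1-2\rho)^{-\lceil d/2\rceil}$ for all admissible tolerances. At the largest admissible tolerance it is at most $(d+1)(1-4\rho^2)^{-\lceil d/2\rceil}$ (Theorem 8).

Thus the logarithm of the guaranteed growth has order exactly $d$ when $\rho$ and $\theta$ are fixed.

## 2 Related Work

**Noise and the Rashomon set.** Semenova et al. (2022) show that uniform label noise does not shrink the true Rashomon set. Semenova et al. (2023) prove that attribute noise increases the Rashomon ratio of ridge regression. Boner et al. (2024) relate noise to regularization and to the set of good features. Coupkova et al. (2024) compute Rashomon ratios of affine classifiers for Gaussian mixtures. Fox et al. (2026) study label noise for squared and logistic losses, and find that the Rashomon volume can decrease in the logistic case. We know of no earlier dataset-independent lower bound on the growth of the pattern ratio that is exponential in $d$.

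**Levels in arrangements.** Patterns with at most $k$ errors are the cells of level at most $k$ in an arrangement of $n$ hemispheres. For fixed $d$, their number is $O(n^{\lfloor d/2\rfloor}k^{\lceil d/2\rceil})$ (Clarkson and Shor, 1989). Wagner (2006) bounds the corresponding number of vertices to within a factor of four of the cyclic arrangement; see also Streltsova and Wagner (2025). Lower bounds of order $k^d$ hold in the separable case (Aichholzer et al., 2009). These results treat one level at a time. Dividing one by the other shows growth from level $k$ to level $K$ only when $K$ is at least of order $\sqrt{nk}$. We compare two levels of the *same* arrangement. Marc (2026) proves edge-isoperimetric inequalities for sets of cells, which bound the boundary by a sublinear power of the size.

**Techniques.** Lemma 9 is a version of the standard count of vertices near a point (Welzl, 1992). Lemma 10 combines the bound of Clarkson (1993) on local minima with the up-or-down argument of Seidel (1995), in the spirit of Wagner (2006). Conditioning until a distribution is nearly a product is known as pinning or correlation rounding (Montanari, 2008; Raghavendra and Tan, 2012). Our search over scales resembles the entropy decrement argument of Tao (2016). The new step is to use the product structure to find a set of hyperplanes whose contribution to the level is almost constant on a subspace, and then to create recognizable new vertices there.

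## 3 Notation and Definitions

Let $S=\{(x_i,y_i)\}_{i=1}^n$, with $x_i\in\mathbb R^d$ and $y_i\in\{-1,1\}$. The models are the affine classifiers $\operatorname{sign}(\omega^Tx+b)$. A *pattern* is a vector of predictions on $x_1,\dots,x_n$, and $\Psi$ is the set of all patterns. Let $\hat L_S$ be the empirical 0-1 risk and $L^*$ its minimum. The *pattern Rashomon set* is
$$\pi_S(\theta)=\{p\in\Psi:\hat L_S(p)\le L^*+\theta\},$$
and the *pattern Rashomon ratio* is $|\pi_S(\theta)|/|\Psi|$. We call $S$ *separable* if $L^*=0$.

The dataset $S_\rho$ is obtained by flipping each label independently with probability $\rho\in(0,1/2)$. Throughout, logarithms are natural and
$$t=1-2\rho,\qquad h=\lceil d/2\rceil .$$
Since $\mathbb E\hat L_{S_\rho}(p)=t\hat L_S(p)+\rho$, the pattern Rashomon set of the noise-averaged risk is exactly $\pi_S(\theta/t)$.

**Definition 1 (Growth factors).** *The realized and averaged growth factors are*
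$$G(\rho,\theta)=\frac{|\pi_{S_\rho}(\theta)|}{|\pi_S(\theta)|},\qquad \bar G(\rho,\theta)=\frac{|\pi_S(\theta/t)|}{|\pi_S(\theta)|}.$$

Because $\Psi$ does not depend on the labels, these are also the factors by which the pattern Rashomon ratio changes. We use two assumptions.

- **(A1)** Any $d+1$ of the vectors $(x_i,1)$ are linearly independent. This holds almost surely for i.i.d. features with a density.
- **(A2)** $L^*+\theta/t\le 1/2$. Equivalently, $\min_p\mathbb E\hat L_{S_\rho}(p)\le1/2-\theta$.

Semenova et al. (2023) impose the strict form of (A2) in their result on diversity. Neither assumption can simply be dropped. A sample made of copies of two points has only four patterns. If $L^*+\theta\ge1/2$, then at least half of all patterns are already good, so $G\le2$.

For the geometry, put $u_i=y_i(x_i,1)\in\mathbb R^{d+1}$. For $M,T\subseteq[n]$ with $|T|\le d$, define
$$\ell_M(z)=|\{i\in M:\langle u_i,z\rangle<0\}|,\qquad E_T=\{z\ne0:\langle u_i,z\rangle=0\text{ for all }i\in T\},$$
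$$\phi_M(T)=\min_{z\in E_T}\ell_M(z).$$
We omit the subscript when $M=[n]$, and call $\ell(z)$ the *level* of $z$. Under (A1), $E_T$ is a subspace of dimension $d+1-|T|$ with the origin removed. A *vertex* is a $d$-subset of $[n]$. Let $\mathcal V(k)$ be the set of vertices $B$ with $\phi(B)\le k$, and let $V(k)=|\mathcal V(k)|$. Finally, $P(k)$ is the number of patterns with at most $k$ errors on $S$.

## 4 Every Noise Level Gives Exponential Growth

**Theorem 2 (Exponential growth under label noise).** *For all $\rho,\theta\in(0,1/2)$ there are $c,C>0$, depending only on $\rho\theta$, with the following property. If $n\ge Cd$ and $S$ satisfies (A1) and (A2), then with probability at least $1-e^{-(\rho\theta)^2n/64}$,*
$$G(\rho,\theta)\ge \tfrac1{32}\,e^{cd}.$$

The proof has three steps, which are assembled in Appendix D.

### 4.1 Step 1. Realized Noise Widens the Tolerance

**Lemma 3 (Realized noise is close to averaged noise).** *Let $n\ge d$ and $0<\xi<\theta/2$. With probability at least $1-4(en/d)^de^{-2n\xi^2}$,*
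$$\pi_S\big((\theta-2\xi)/t\big)\subseteq\pi_{S_\rho}(\theta)\subseteq\pi_S\big((\theta+2\xi)/t\big).$$

It therefore suffices to compare $P(k)$ at two error counts that differ by about $\rho\theta n$.

### 4.2 Step 2. Patterns Can Be Counted by Vertices

**Lemma 4 (Patterns and vertices are comparable).** *Assume (A1) and $n\ge3d$. For every integer $k\ge0$,*
$$V(k)\le2P(k+d)\qquad\text{and}\qquad P(k)\le4V(k+2d).$$

Lemmas 3 and 4 are proved in Appendix B. It matters that the factors here are absolute constants, since a loss of $2^d$ would erase the gain in the next step.

### 4.3 Step 3. Vertices Multiply as the Level Rises

The next theorem is our main technical result. Its proof uses only that any $d+1$ of the $u_i$ are linearly independent, so it applies to every simple arrangement of hemispheres.

**Theorem 5 (Sublevels grow exponentially).** *For $0<\eta\le1/10$, let*
$$\Lambda=\lceil3200\,\eta^{-3}\log(3/\eta)\rceil,\qquad c(\eta)=\eta^42^{-\Lambda}/1600 .$$
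*Assume (A1). For all integers $\Delta\ge\max\{d,\eta n\}$ and $0\le k\le n/2-5\Delta$,*
$$V(k+9\Delta)\ge e^{c(\eta)d-1}\,V(k).$$

The proof is in Appendix C, and the idea is as follows. Draw a random vertex of level at most $k$ and reveal its indices in random order. If the last few indices have little entropy, then exchanging them for nearby indices already gives many more vertices.

Otherwise, at some scale the unrevealed indices are almost independent, and most of them lie in a set $M$ determined by the revealed ones. Near independence forces about half of $M$ to be misclassified *everywhere* on a smaller subspace. We can then move in that subspace to vertices that use indices outside $M$, at almost no cost from $M$. Such indices are rare in the old vertices, so each new vertex reveals much about how it was made. This limits double counting and yields the exponential gain.

## 5 The Exponent $\lceil d/2\rceil$ Governs High Noise and Wide Ranges of Tolerances

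When the two levels are far apart, a direct count gives an explicit rate.

**Theorem 6 (Explicit growth rate).** *Under the assumptions of Theorem 2, and on the same event,*
$$G(\rho,\theta)\ge\frac1{32}\left(\frac{\rho}{3(1-2\rho)}\cdot\frac{\theta}{L^*+\theta}\right)^{\lceil d/2\rceil}.$$

For separable data the second fraction equals one, and the base exceeds one when $\rho>3/7$. At lower noise, the same exponent holds on average over tolerances.

**Corollary 7 (Growth averaged over tolerances).** *Let $S$ be separable and satisfy (A1). Let $\rho\in(0,1/2)$ and $4d/n\le\theta_1<\theta_2\le t/2$. If $\log\theta$ is uniform on $[\log\theta_1,\log\theta_2]$, then*
$$\mathbb E_\theta\log\bar G(\rho,\theta)\ge\Big\lceil\frac d2\Big\rceil\log\frac1{1-2\rho}\cdot\left(1-\frac{\log(512/t)}{\log(\theta_2/\theta_1)}\right).$$

Both proofs are in Appendix D.

## 6 The Moment Curve Limits the Guaranteed Growth

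We now show how far these bounds could be improved. The example is the classical cyclic arrangement, whose levels were counted by Andrzejak and Welzl (2003). We write it as a two-class dataset.

**Theorem 8 (Datasets with slow growth).** *For every $d\ge1$ there are separable datasets satisfying (A1), one for each $n>d$, with the following property. For all $\rho\in(0,1/2)$ and $0<\theta\le t/2$, as $n\to\infty$, the factor $\bar G(\rho,\theta)$ converges, and $G(\rho,\theta)$ converges in probability, to*
$$G_\infty=\frac{\int_0^{\theta/t}(v(1-v))^{h-1}\,dv}{\int_0^{\theta}(v(1-v))^{h-1}\,dv}.$$
*The convergence of $\bar G$ is uniform for $\theta$ in compact subsets of $(0,t/2]$. Moreover, $G_\infty\le(1-2\rho)^{-h}$ always, and $G_\infty\le(d+1)(1-4\rho^2)^{-h}$ when $\theta=t/2$.*

The proof is in Appendix E. The example has three consequences.

- The linear dependence on $d$ in the exponent of Theorem 2 is optimal.
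- The exponent $\lceil d/2\rceil$ in Theorem 6 and Corollary 7 is optimal. For separable data, the smallest growth factor is $(1-2\rho)^{-\lceil d/2\rceil}e^{-O(d)}$. Here we use Theorem 6 for $\rho\ge1/4$, and otherwise that $G\ge1$ on the same event.
- At the tolerance $\theta=t/2$, no constant in Theorem 2 can exceed $\frac12\log\frac1{1-4\rho^2}$, which is about $2\rho^2$ for small $\rho$. Thus the averaged rate in Corollary 7, which is linear in $\rho$, does not hold at every individual tolerance.

## 7 Limitations

We have not determined the best rate at low noise. Our proof gives only
$$c\ge\exp\!\big(-O\big((\rho\theta)^{-3}\log(1/(\rho\theta))\big)\big).$$
Theorem 2 therefore settles the order of growth in $d$, but it is not numerically useful in practical dimensions. We do not know whether $(1-4\rho^2)^{-d/2}$ is, up to subexponential factors, the worst case over all separable datasets and admissible tolerances.

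Our results count patterns under 0-1 loss. They make no claim about parameter volume, pattern diversity or the presence of sparse models. Assumption (A1) usually fails for binary features.

## Conclusion

For linear classifiers on sufficiently large samples in general position, and below the error threshold $1/2$, the rise of the pattern Rashomon ratio under label noise does not depend on a favorable data distribution. For every labeling, the guaranteed factor is exponential in the dimension. For separable data at high noise, the moment curve is the worst case up to a factor $e^{O(d)}$.

## References

- O. Aichholzer, J. García, D. Orden, P. Ramos. New results on lower bounds for the number of (≤k)-facets. *European J. Combin.*, 2009.
- A. Andrzejak, E. Welzl. In between k-sets, j-facets, and i-faces: (i,j)-partitions. *Discrete Comput. Geom.*, 2003.
- Z. Boner, H. Chen, L. Semenova, R. Parr, C. Rudin. Using noise to infer aspects of simplicity without learning. *NeurIPS*, 2024.
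- L. Breiman. Statistical modeling: the two cultures. *Statistical Science*, 2001.
- K. Clarkson. A bound on local minima of arrangements that generalizes the upper bound theorem. *Discrete Comput. Geom.*, 1993.
- K. Clarkson, P. Shor. Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, 1989.
- E. Coupkova, M. Morosin, M. Boutin. On the Rashomon ratio of infinite hypothesis sets. arXiv:2404.17746, 2024.
- T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electronic Computers*, 1965.
- A. Fox, S. Orellana Mateo, K. Yadav, Y. Sun, Z. Boner, C. Rudin. What the geometry of good models tells us. arXiv:2612.04475, 2026.
- P. Frankl. An extremal problem for two families of sets. *European J. Combin.*, 1982.
- G. Kalai. Intersection patterns of convex sets. *Israel J. Math.*, 1984.
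- T. Marc. Edge-isoperimetric inequalities in chamber graphs of hyperplane arrangements. arXiv:2604.01061, 2026.
- A. Montanari. Estimating random variables from random sparse observations. *European Trans. Telecommunications*, 2008.
- P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.
- R. Seidel. The upper bound theorem for polytopes: an easy proof of its asymptotic version. *Computational Geometry*, 1995.
- L. Semenova, H. Chen, R. Parr, C. Rudin. A path to simpler models starts with noise. *NeurIPS*, 2023.
- L. Semenova, C. Rudin, R. Parr. On the existence of simpler machine learning models. *FAccT*, 2022.
- E. Streltsova, U. Wagner. Sublevels in arrangements and the spherical arc crossing number of complete graphs. arXiv:2504.07770, 2025.
- T. Tao. The logarithmically averaged Chowla and Elliott conjectures for two-point correlations. *Forum Math. Pi*, 2016.
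- U. Wagner. On a geometric generalization of the upper bound theorem. *FOCS*, 2006.
- E. Welzl. On spanning trees with low crossing numbers. In *Data Structures and Efficient Algorithms*, 1992.

# Supplemental Materials

## A Three Counting Lemmas

We assume (A1) throughout this appendix. Note that $\phi_M(T)=\phi_{M\setminus T}(T)$, and that $\phi_M(T)$ cannot decrease when $T$ or $M$ is enlarged.

**Lemma 9 (Extension).** *Let $|T|=d-s$ and $W\subseteq[n]\setminus T$. Let $D\ge0$ be an integer with $|W|\ge D+s$. Then at least $\binom{D+s}{s}$ sets $J\subseteq W$ of size $s$ satisfy $\phi_W(T\cup J)\le\phi_W(T)+D$.*

*Proof.* We use induction on $s+D$. The case $s=0$ is trivial, so let $s\ge1$. Take $z\in E_T$ attaining $\phi_W(T)$, and follow a path from $z$ to $-z$ in $E_T$. Stop at the first point orthogonal to some $u_a$ with $a\in W$. No sign has been reversed, so $\phi_W(T\cup\{a\})\le\phi_W(T)$.

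Induction applied to $(T\cup\{a\},W\setminus\{a\},D)$ gives $\binom{D+s-1}{s-1}$ valid sets that contain $a$. If $D=0$, this is enough. If $D\ge1$, induction applied to $(T,W\setminus\{a\},D-1)$ gives $\binom{D+s-1}{s}$ sets that avoid $a$. These are valid because restoring $a$ adds at most one to the level. Pascal's rule completes the proof. ∎

We use the skew Bollobás theorem (Frankl, 1982; Kalai, 1984). Suppose finite sets $A_a,N_a$ satisfy $|A_a|\le s$, $|N_a|\le r$, $A_a\cap N_a=\emptyset$, and $A_a\cap N_b\neq\emptyset$ whenever $a<b$. Then there are at most $\binom{r+s}{s}$ such pairs.

**Lemma 10 (Low vertices have a large shadow).** *Let $|T|=d-q$ and $M\subseteq[n]\setminus T$. Let $r\ge0$ and $0\le s\le\lceil q/2\rceil$ be integers. Let $\mathcal A$ be the family of $q$-sets $J\subseteq M$ with $\phi_M(T\cup J)\le r$. Let $\partial_s\mathcal A$ be the family of $(q-s)$-sets contained in some member of $\mathcal A$. Then*
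$$|\mathcal A|\binom{\lceil q/2\rceil}{s}\le4\binom{r+s}{s}|\partial_s\mathcal A|.$$

*Proof.* Choose $g\in\mathbb R^{d+1}$ that is not orthogonal to any line $E_B$ with $|B|=d$. Let $z_B\in E_B$ satisfy $\langle g,z_B\rangle=1$. These points are distinct by (A1), so we can choose $w$ such that the values $\langle w,z_B\rangle$ are distinct. Expanding $w$ in the basis $\{g\}\cup\{u_i:i\in B\}$ gives
$$w=\langle w,z_B\rangle\,g+\sum_{i\in B}\lambda_i^Bu_i .$$

For $J\in\mathcal A$, put $B=T\cup J$. Choose a sign $\tau$ with $\ell_M(\tau z_B)\le r$. Choose a sign $\chi$ such that $\chi\lambda_i^B\ge0$ for at least half of the indices $i\in J$. Consider all pairs $(J,A)$ in which $A$ consists of $s$ such indices. There are at least $|\mathcal A|\binom{\lceil q/2\rceil}{s}$ pairs. Group them by $(J\setminus A,\tau,\chi)$, which gives at most $4|\partial_s\mathcal A|$ groups.

Let $(J,A)$ and $(J',A')$ be in the same group, with vertices $B$ and $B'$. Then $z_{B'}$ is orthogonal to $u_i$ for all $i\in B\setminus A$, so
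$$\chi\tau\big(\langle w,z_{B'}\rangle-\langle w,z_B\rangle\big)=\sum_{i\in A}\chi\lambda_i^B\,\langle u_i,\tau z_{B'}\rangle .$$
If the left side is negative, then $A$ meets the set $N_{B'}=\{i\in M:\langle u_i,\tau z_{B'}\rangle<0\}$. Also $A\cap N_B=\emptyset$ and $|N_B|\le r$. Order the group by decreasing $\chi\tau\langle w,z_B\rangle$. The skew Bollobás theorem then bounds its size by $\binom{r+s}{s}$. ∎

**Lemma 11 (Random subspaces are balanced).** *Let $0\le s\le q\le\Delta$ be integers with $\Delta\ge1$. Let $|T|=d-q$, $M\subseteq[n]\setminus T$ and $m=|M|\ge6\Delta$. If $I$ is a uniformly random $(q-s)$-subset of $M$, then*
$$\Pr\big[\phi_M(T\cup I)\le m/2-3\Delta\big]\le5\,(m/\Delta)^s\exp\!\big(-q\Delta^2/(2m^2)\big).$$

*Proof.* Denote the probability by $p$. Put $\delta=\Delta/m\le1/6$ and $r=\lfloor m/2\rfloor-2\Delta$. Let $\mathcal A$ be as in Lemma 10, and let $p'=|\mathcal A|/\binom mq$.

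Suppose $I$ is in the event. Lemma 9, with $W=M\setminus I$ and $D=\Delta$, extends $I$ to at least $\Delta^s/s!$ members of $\mathcal A$. It has at most $m^s/s!$ extensions to $q$-subsets of $M$. Hence $p'\ge\delta^sp$.

Now apply Lemma 10 with $b=\lfloor\delta q/2\rfloor$ in place of $s$. We have $|\partial_b\mathcal A|\le\binom m{q-b}$ and $\binom m{q-b}\binom{m-q+b}{b}=\binom mq\binom qb$. If $b\ge1$, this gives
$$p'\le4\left(\frac{q}{q/2-b}\cdot\frac{r+b}{m-q}\right)^b\le4\left(\frac{1-3\delta}{(1-\delta)^2}\right)^b\le4(1-\delta)^b .$$
The middle step uses $b\le\delta q/2$, $r+b\le(m-3\Delta)/2$ and $q\le\Delta$. The final bound is trivial if $b=0$. Thus $p'\le4e^{\delta}e^{-\delta^2q/2}\le5e^{-\delta^2q/2}$, and the claim follows. ∎

## B Proofs for Lemmas 3 and 4

*Proof of Lemma 3.* We have $|\Psi|\le2\sum_{i\le d}\binom{n-1}{i}\le2(en/d)^d$ (Cover, 1965). By Hoeffding's inequality and a union bound, with the stated probability,
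$$|\hat L_{S_\rho}(p)-t\hat L_S(p)-\rho|\le\xi\quad\text{for all }p\in\Psi .$$
On this event, the noisy excess risk of each pattern is within $2\xi$ of $t$ times its clean excess risk. Both inclusions follow. ∎

*Proof of Lemma 4.* Patterns correspond to the nonempty open cones
$$\mathcal C_\sigma=\{z:\sigma_i\langle u_i,z\rangle>0\text{ for all }i\},\qquad\sigma\in\{-1,1\}^n.$$
The number of errors is the number of negative entries of $\sigma$.

Fix a vector $z_0$. For $|T|\le d$, let $p_T$ be the orthogonal projection of $z_0$ onto $E_T\cup\{0\}$, and write $p_T-z_0=\sum_{i\in T}\beta_i^Tu_i$. We choose $z_0$ generically, so that every $p_T$ and every $\beta_i^T$ is nonzero.

Let $\tau=\pm1$. Let $p\ne0$ be in the closure of $\mathcal C_\sigma$, and put $T=\{i:\langle u_i,p\rangle=0\}$, so that $|T|\le d$. By the optimality conditions for projection onto a polyhedral cone, $p$ is the point of this closure nearest to $\tau z_0$ if and only if
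$$p=\tau p_T\quad\text{and}\quad\sigma_i=\operatorname{sign}(\tau\beta_i^T)\ \text{ for all }i\in T. \tag{1}$$

*First inequality.* Given $B\in\mathcal V(k)$, choose $\tau$ with $\ell(\tau p_B)\le k$. Define $\sigma$ by (1) on $B$, and by the signs of $\langle u_i,\tau p_B\rangle$ outside $B$. By (A1), the cone $\mathcal C_\sigma$ is nonempty. It has at most $k+d$ errors. The pair $(\sigma,\tau)$ determines the nearest point $\tau p_B$, and hence $B$. So $V(k)\le2P(k+d)$.

*Second inequality.* Each cone is open, so it contains a point that is not orthogonal to $z_0$. Its nearest point $p$ to $\tau z_0$ is therefore nonzero for at least one $\tau$. If the cone has at most $k$ errors, then the corresponding $T$ has $\phi(T)\le k$. By (1), the pair $(T,\tau)$ determines the cone. Hence $P(k)\le2\sum_{s=0}^dF_s$, where $F_s$ counts the $(d-s)$-sets $T$ with $\phi(T)\le k$.

Lemma 9, with $W=[n]\setminus T$ and $D=2d$, gives
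$$F_s\binom{2d+s}{s}\le\binom ds V(k+2d).$$
Thus $F_s\le2^{-s}V(k+2d)$, and summing over $s$ proves the claim. ∎

## C Proof for Theorem 5

Write $c=c(\eta)$. We may assume $V(k)>0$ and $d\ge1/c$, since otherwise the claim follows from the monotonicity of $V$. Put $j_0=\lfloor d/2^\Lambda\rfloor$. Then
$$j_0\ge d/2^{\Lambda+1}\ge800/\eta^4 .$$

Let $(X_1,\dots,X_d)$ be a uniformly random ordering of a uniformly random member of $\mathcal V(k)$. Its Shannon entropy is $\log(d!\,V(k))$. Define
$$\gamma_i=H(X_i\mid X_{i+1},\dots,X_d),\qquad \bar\gamma_i=\frac{\gamma_1+\dots+\gamma_i}{i}=\frac{H(X_1,\dots,X_i\mid X_{i+1},\dots,X_d)}{i}.$$
The $X_i$ are exchangeable and conditioning reduces entropy, so $\gamma_1\le\dots\le\gamma_d\le\log n$.

### C.1 The case of low entropy

Suppose $\bar\gamma_{j_0}\le\log(\Delta/3)$. The tuple $(X_{j_0+1},\dots,X_d)$ has entropy $\log(d!\,V(k))-j_0\bar\gamma_{j_0}$. It therefore takes at least $d!\,V(k)(3/\Delta)^{j_0}$ values.

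Apply Lemma 9 to each value, with $W$ the set of all other indices and $D=\Delta$. Each value has at least $j_0!\binom{\Delta+j_0}{j_0}\ge\Delta^{j_0}$ completions to an ordered member of $\mathcal V(k+\Delta)$. Hence $V(k+\Delta)\ge3^{j_0}V(k)\ge e^{cd}V(k)$, as required.

### C.2 Finding a scale with little correlation

From now on, $\bar\gamma_{j_0}>\log(\Delta/3)\ge\log(\eta n/3)$. Since $\bar\gamma_{2^\Lambda j_0}\le\log n$, some $j=2^lj_0$ with $0\le l<\Lambda$ satisfies
$$\bar\gamma_{2j}-\bar\gamma_j\le\frac{\log(3/\eta)}{\Lambda}\le\frac{\eta^3}{3200}.$$
By monotonicity, $\gamma_j\le\frac1j\sum_{i=j+1}^{2j}\gamma_i=2\bar\gamma_{2j}-\bar\gamma_j$. So $\gamma_j-\bar\gamma_j\le\eta^3/1600$.

Let $T=(X_{j+1},\dots,X_d)$, which we also regard as a set. Given $T$, each of $X_1,\dots,X_j$ has the same law $\mu_T$, supported outside $T$. Let $\mathbb P$ be the law of $(X_1,\dots,X_d)$. Let $\mathbb Q$ be the law that draws $T$ as under $\mathbb P$ and then draws the first $j$ coordinates independently from $\mu_T$. Then
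$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)=j(\gamma_j-\bar\gamma_j)\le\eta^3j/1600. \tag{2}$$

Define
$$M=M(T)=\Big\{a:\mu_T(a)\ge\frac{\eta}{24n}\Big\},\qquad m=|M|,\qquad s=\lfloor\eta^4j/400\rfloor .$$
We will use the following facts:
$$\mu_T([n]\setminus M)\le\eta/24,\qquad \eta^3j\ge8000,\qquad cd\le\eta^4j/800\le s\le\eta j/6 .$$

### C.3 The level of $M$ is nearly constant on a typical subspace

Let $R=\{X_{s+1},\dots,X_d\}$. Let $\mathcal E$ be the event that these $d-s$ indices are distinct and $\phi_M(R)\le m/2-4\Delta$. We claim that $\mathbb P(\mathcal E)\le1/4$.

We first bound $\mathbb Q(\mathcal E\mid T)$. We may assume $m\ge8\Delta$, since otherwise the event is empty. Put $\delta=\Delta/m$ and $\lambda=\eta m/(24n)$. By the definition of $M$, the law $\mu_T$ is a mixture that gives weight $\lambda$ to the uniform distribution on $M$.

Among the positions $s+1,\dots,j$, let $\nu\sim\mathrm{Bin}(j-s,\lambda)$ be the number drawn from this uniform component. Condition on these positions and on the values at the remaining positions. On $\mathcal E$, the remaining values are distinct and form a set $U$. The $\nu$ uniform draws must also be distinct and avoid $U$. Given this, they form a uniformly random $\nu$-subset of $M'=M\setminus U$.

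We have $m-\Delta\le|M'|\le m$ and $\nu+s\le j\le\Delta$. On $\mathcal E$,
$$\phi_{M'}(R)=\phi_M(R)\le|M'|/2-3\Delta .$$
Apply Lemma 11 to $T\cup U$ and $M'$, with $q=\nu+s$. It bounds the conditional probability by $5\eta^{-s}e^{-\nu\delta^2/2}$.

We average over $\nu$, using $1-e^{-\delta^2/2}\ge\delta^2/3$. Since $\lambda\delta^2=\eta\Delta^2/(24mn)\ge\eta^3/24$ and $j-s\ge5j/6$,
$$\mathbb Q(\mathcal E\mid T)\le5\eta^{-s}e^{-\lambda(j-s)\delta^2/3}\le5\,e^{\eta^3j/400}\,e^{-\eta^3j/90}\le e^{-\eta^3j/200}.$$
Here we also used $\eta\log(1/\eta)\le1$ and $\eta^3j\ge8000$.

The data processing inequality gives
$$\mathrm{KL}(\mathbb P\,\|\,\mathbb Q)\ge\mathbb P(\mathcal E)\log\frac1{\mathbb Q(\mathcal E)}-\log2 .$$
Together with (2), this yields
$$\mathbb P(\mathcal E)\le\frac{\eta^3j/1600+\log2}{\eta^3j/200}\le\frac14 .$$

### C.4 Creating and counting new vertices

Call a possible value of $(X_{s+1},\dots,X_d)$ under $\mathbb P$ *good* if

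- (a) $\phi_M(R)>m/2-4\Delta$, and
- (b) at most $\eta j/6$ of $X_{s+1},\dots,X_j$ lie outside $M$.

Condition (a) fails with probability at most $1/4$ by Section C.3. Condition (b) fails with probability at most $1/4$ by Markov's inequality. Each value has probability at most $n^s/(d!\,V(k))$. Hence there are at least $d!\,V(k)/(2n^s)$ good values.

Fix a good value. Every $z\in E_R$ satisfies $\ell_M(z)+\ell_M(-z)\le m$. Applying (a) to both $z$ and $-z$ gives
$$|\ell_M(z)-m/2|<4\Delta\quad\text{for all }z\in E_R. \tag{3}$$

Let $W=[n]\setminus(M\cup R)$, so that $\ell=\ell_M+\ell_W$ on $E_R$. Some point of $E_R$ has level at most $k$. By (3),
$$\phi_W(R)<k-m/2+4\Delta\qquad\text{and}\qquad m<2k+8\Delta\le n-2\Delta .$$
In particular, $|W|>2\Delta-(d-s)\ge\Delta+s$. Lemma 9 now gives at least $\Delta^s$ ordered $s$-tuples $Y$ of distinct elements of $W$ with $\phi_W(R\cup Y)\le\phi_W(R)+\Delta$. Using (3) again,
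$$\phi(R\cup Y)<(k-m/2+5\Delta)+(m/2+4\Delta)=k+9\Delta .$$

For each good value and each such $Y$, we build $d$-tuples as follows. Choose any $s$ of the first $j$ positions, and place $Y$ there in order. Fill the other $j-s$ of these positions with $X_{s+1},\dots,X_j$ in order. Keep $T$ in the last $d-j$ positions. The result is an ordered member of $\mathcal V(k+9\Delta)$.

We bound the number of times one result can arise. Its last $d-j$ entries determine $T$, and hence $M$. By (b), at most $\eta j/6+s\le\eta j/3$ of its first $j$ entries lie outside $M$. The positions of $Y$ are among these, and once they are known, both $Y$ and the good value are determined. So each result arises at most
$$\binom{\lfloor\eta j/3\rfloor}{s}\le\Big(\frac\eta3\Big)^s\binom js$$
times. Therefore
$$d!\,V(k+9\Delta)\ge\frac{d!\,V(k)}{2n^s}\cdot\Delta^s\cdot\Big(\frac3\eta\Big)^s\ge\frac{3^s}{2}\,d!\,V(k).$$
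Since $s\ge cd$, the theorem follows. ∎

## D Proofs for Theorems 2 and 6 and Corollary 7

We first record a direct comparison of two levels.

**Proposition 12 (Growth between distant levels).** *Assume (A1). For integers $k\ge0$ and $k+3d\le K\le n$,*
$$P(K)\ge\frac1{32}\left(\frac{K-k-3d}{4(k+3d)}\right)^hP(k).$$

*Proof.* Put $r=k+2d$ and $D=K-k-3d$. Lemma 10, with $T=\emptyset$, $M=[n]$ and $s=h$, gives
$$V(r)\le4\binom{r+h}{h}|\partial_h\mathcal V(r)|.$$
Every $T\in\partial_h\mathcal V(r)$ has $\phi(T)\le r$. Lemma 9 therefore gives
$$|\partial_h\mathcal V(r)|\binom{D+h}{h}\le\binom dh V(r+D).$$
Since $\binom dh\le4^h$ and $r+D=K-d$, we obtain
$$V(K-d)\ge\frac14\Big(\frac{D}{4(r+h)}\Big)^hV(r).$$
Now use $r+h\le k+3d$ and Lemma 4. ∎

*Proof of Theorems 2 and 6.* Choose $C$, depending only on $\rho\theta$, so that $n\ge Cd$ implies
$$\rho\theta n\ge24d\qquad\text{and}\qquad4(en/d)^d\le e^{(\rho\theta)^2n/64}.$$
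Apply Lemma 3 with $\xi=\rho\theta/8$. With probability at least $1-e^{-(\rho\theta)^2n/64}$, we have $G\ge P(K)/P(k)$, where
$$k=\lfloor(L^*+\theta)n\rfloor,\qquad K=\Big\lfloor\Big(L^*+\frac{\theta-\rho\theta/4}{t}\Big)n\Big\rfloor .$$
By (A2), $K\le n/2$. The bound $\rho\theta n\ge24d$ gives
$$K-k-3d\ge\frac{7\rho\theta n}{4t}-4d\ge\frac{3\rho\theta n}{2t},\qquad k+3d\le\frac98(L^*+\theta)n. \tag{4}$$
In particular $G\ge1$. Substituting (4) into Proposition 12 proves Theorem 6.

For Theorem 2, take $\eta=\rho\theta/10$ and $\Delta=\lceil\eta n\rceil\ge d$. By (4),
$$(k+2d)+9\Delta\le K-d\le n/2 ,$$
so Theorem 5 applies at level $k+2d$. Combining it with Lemma 4,
$$P(K)\ge\tfrac12V(K-d)\ge\tfrac12e^{c(\eta)d-1}V(k+2d)\ge\tfrac1{8e}\,e^{c(\eta)d}P(k).$$
Since $8e<32$, the theorem holds with $c=c(\rho\theta/10)$. ∎

*Proof of Corollary 7.* Let $f(\theta)=\log P(\theta n)$. This function is nondecreasing, and $\log\bar G(\rho,\theta)=f(\theta/t)-f(\theta)\ge0$. Put $\kappa=t\theta_2/\theta_1$. If $\kappa\le512$, the claimed bound is at most zero, so assume $\kappa>512$. A change of variables gives
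$$\int_{\theta_1}^{\theta_2}\big(f(\theta/t)-f(\theta)\big)\frac{d\theta}\theta=\int_{\theta_2}^{\theta_2/t}f(\theta)\frac{d\theta}\theta-\int_{\theta_1}^{\theta_1/t}f(\theta)\frac{d\theta}\theta\ge\log\frac1t\cdot\big(f(\theta_2)-f(\theta_1/t)\big).$$

Let $v=\theta_1n/t\ge4d$. Apply Proposition 12 with $k=\lfloor v\rfloor$ and $K=\lfloor\kappa v\rfloor$. Here $K-k-3d\ge(\kappa-2)v$ and $k+3d\le2v$, so
$$f(\theta_2)-f(\theta_1/t)\ge\log\Big(\frac1{32}\Big(\frac\kappa{16}\Big)^h\Big)\ge h\log\frac\kappa{512}.$$
Dividing by $\log(\theta_2/\theta_1)$ proves the claim. ∎

## E Proof for Theorem 8

Take nonzero reals $a_1<\dots<a_n$, about half of each sign. Set
$$x_i=(a_i^{-1},a_i,a_i^2,\dots,a_i^{d-1}),\qquad y_i=\operatorname{sign}(a_i),$$
where $x_i=a_i^{-1}$ if $d=1$. Up to a permutation of coordinates,
$$u_i=|a_i|^{-1}(1,a_i,\dots,a_i^d).$$
Thus (A1) holds by the Vandermonde determinant. The first feature separates the two classes.

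A classifier corresponds to a polynomial of degree at most $d$, and it errs at the points $a_i$ where that polynomial is negative. The error vectors are therefore exactly the binary strings of length $n$ with at most $d$ changes. As $n\to\infty$, all but a vanishing fraction of these have exactly $d$ changes.

For a uniformly random string with $d$ changes, the $d+1$ run lengths divided by $n$ converge in law to a uniform point of the simplex. If $d=2h-1$, then $h$ runs consist of errors, so the error rate converges to $\mathrm{Beta}(h,h)$. If $d=2h$, it converges to an equal mixture of $\mathrm{Beta}(h,h+1)$ and $\mathrm{Beta}(h+1,h)$. This mixture is again $\mathrm{Beta}(h,h)$, because
$$v^{h-1}(1-v)^h+v^h(1-v)^{h-1}=(v(1-v))^{h-1}.$$

Hence $|\pi_S(\theta)|/|\Psi|$ converges to the $\mathrm{Beta}(h,h)$ distribution function. The convergence is uniform because the limit is continuous. This proves the statements about $\bar G$. Lemma 3, with $\xi$ arbitrarily small, gives the convergence of $G$ in probability.

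For the first bound on $G_\infty$, a change of variables gives
$$\int_0^{\theta/t}(v(1-v))^{h-1}dv=t^{-h}\int_0^\theta\big(v(1-v/t)\big)^{h-1}dv\le t^{-h}\int_0^\theta(v(1-v))^{h-1}dv .$$

For the second bound, let $\theta=t/2$, so that $4\theta(1-\theta)=1-4\rho^2$. Then
$$\int_0^{\theta}(4v(1-v))^{h-1}dv\ge\int_0^{\theta}(4v(1-v))^{h-1}(1-2v)\,dv=\frac{(1-4\rho^2)^h}{4h}.$$
The same integrand has integral at most $1/2$ over $[0,1/2]$. Therefore
$$G_\infty\le2h\,(1-4\rho^2)^{-h}\le(d+1)(1-4\rho^2)^{-h}.\qquad∎$$
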